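# Many Proxy Controls without Rank Selection: Optimal Rates When Some Confounders Are Weakly Proxied

Claude

*Autonomous unpublished manuscript*

## Abstract

Deaner (2021) shows that a doubly-robust estimator in the linear proxy control model is root-$n$ consistent and asymptotically normal if its nuisance parameters are estimated accurately enough. This premise can fail when some confounders leave too faint a trace in the proxies to be detected. We remove it. Let $d$, the number of observed variables, be at most a small multiple of $n$. Let $w$ be the number of confounders whose canonical correlation across the two groups of proxies is below a multiple of $\sqrt{d/n}$. Assuming fourth moments and bounded nuisance parameters, we construct an estimator with error of order $n^{-1/2}d^{w/(2w+1)}$ for each fixed $w$. It requires neither $w$ nor the total number of confounders. We also give a confidence interval that is valid in finite samples and has length of order $n^{-1/2}d^{(2w+1)/(4w+4)}$. If the number of confounders is known, the length improves to the estimation rate. All three rates are minimax optimal. When every canonical correlation is of larger order than $\sqrt{d/n}$, the estimator is asymptotically normal.

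## 1 Introduction and Related Literature

Proxy control methods adjust for unobserved confounders using two groups of noisy measurements. One group is excluded from the outcome equation, and the other is unaffected by treatment. The linear version goes back to Griliches (1977), and Miao, Geng and Tchetgen Tchetgen (2018) establish nonparametric identification.

Deaner (2021) studies the linear model with many proxies. He observes that the number of confounders $d_W$ is the rank of a matrix of observable moments, and he estimates this rank on the way to a doubly-robust estimator. His main result, Theorem 2, gives uniform root-$n$ consistency, asymptotic normality and valid confidence intervals. It builds on Chernozhukov et al. (2018) and assumes convergence rates for the nuisance estimates.

Such rates require the confounders to be visible in the data. With $d$ observed variables, sample canonical correlations carry noise of order $\sqrt{d/n}$. We call a confounder *weak* if its canonical correlation is below this level. Rank selection can miss a weak confounder, yet omitting it can cause a bias far above $n^{-1/2}$. Indeed, Deaner's simulations show severe under-coverage in the designs where the selected rank is too small.

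In this paper we place no lower bound on the canonical correlations and assume no rates for the nuisance estimates. We find that the attainable accuracy is governed by the number $w$ of weak confounders. Table 1 gives the optimal orders.

**Table 1: Optimal rates, multiplied by $\sqrt n$**

| | $w=0$ | $w=1$ | $w=2$ | general $w$ |
|---|---|---|---|---|
| Estimation, $d_W$ known or unknown | $1$ | $d^{1/3}$ | $d^{2/5}$ | $d^{w/(2w+1)}$ |
| Interval length, $d_W$ known | $1$ | $d^{1/3}$ | $d^{2/5}$ | $d^{w/(2w+1)}$ |
| Interval length, $d_W$ unknown | $d^{1/4}$ | $d^{3/8}$ | $d^{5/12}$ | $d^{(2w+1)/(4w+4)}$ |

The rank restriction therefore helps even when the rank cannot be estimated, since every entry is of smaller order than $d^{1/2}$. Not knowing the rank costs nothing for estimation, but it has a precise cost for inference.

Several papers treat weak proxies. Kallus, Mao and Uehara (2021) give error bounds that do not require unique nuisance parameters. For linear classes, bounds of that type are of order $\sqrt{d/n}$. Bennett et al. (2023) obtain normality under an additional source condition. Wang, Chan and Ye (2025) allow many weak treatment proxies with a scalar outcome proxy. Wang, Huang, Huang and Zhou (2026) let the smallest singular value $\rho$ of the moment matrix vanish, but need $\rho\gg\sqrt{d/n}$ and $d=o(\rho\sqrt n)$. We are not aware of earlier work that obtains the exponents for $w\ge1$ in Table 1.

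Our methods draw on several literatures.

- The U-statistic corrections follow Robins et al. (2008), Liu et al. (2017) and Kong and Valiant (2018). Liu et al. (2026) analyze related statistics by graph counting. Chang and Kuchibhotla (2026) use higher-order corrections to reach $d\log^2n=o(n)$ in regression.
- Fitting a low-rank model to estimated moments is modeled on Wu and Yang (2020). Our exponents resemble those for finite mixtures (Heinrich and Kahn, 2018).
- The factor $d^{1/4}$ is familiar from honest confidence balls (Li, 1989).
- The lower bounds use the information-percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020).

The main new ingredients are a stability inequality for low-rank bilinear forms (Lemma 5) and the designs that show it to be statistically sharp. Section 2 states the model, Section 3 defines the procedure, and Sections 4 and 5 give the upper and lower bounds. The proofs are in the appendix.

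## 2 Model and Identification

We observe $n$ i.i.d. copies of $O=(Y,X',D',Z',V')'\in\mathbb R^d$. Here $Y$ is the outcome, $X$ contains the treatments, $D$ contains covariates including a constant, and $Z$ and $V$ are the two groups of proxies. The confounder $W\in\mathbb R^{d_W}$ is unobserved. As in Deaner (2021),

$$Y=X'\beta_0+A_0W+L_0D+\varepsilon,\qquad V=B_0W+R_0D+\upsilon .$$

The target is $\psi_0=l'\beta_0$ for a given vector $l$. A bar denotes the residual from population regression on $(X,D)$. We write $\|\cdot\|_q$ for the $L^q$ norm, and $\|\cdot\|$ for the Euclidean or operator norm.

**Assumption 2.1 (Exclusion).** $\varepsilon$ and $\upsilon$ are orthogonal to $W$, $X$, $D$ and $Z$.

**Assumption 2.2 (Relevance).** $E[W\bar V']$ and $E[W\bar Z']$ have rank $d_W$.

**Assumption 2.3 (Moments).** $\Sigma=E[OO']$ is non-singular, and $\|u'O\|_4\le\kappa\|u'O\|_2$ for all $u\in\mathbb R^d$.

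Define $\mathbf z=(X',D',Z')'$, $\mathbf v=(X',D',V')'$, $M=E[\mathbf z\mathbf v']$ and $e=(l',0')'$. The next lemma restates Deaner's identification result.

**Lemma 1.** *Under Assumptions 2.1–2.3, $\operatorname{rank}M=d_X+d_D+d_W$. The equations*

$$M\theta=E[\mathbf zY],\qquad M'\mu=e \tag{1}$$

*have solutions, and every solution $\theta$ satisfies $e'\theta=\psi_0$.*

Let $\theta_*$ and $\mu_*$ be the solutions that minimize $\|\theta'\mathbf v\|_2$ and $\|\mu'\mathbf z\|_2$.

**Assumption 2.4 (Bounded nuisance parameters).** $\|Y\|_2$, $\|\theta_*'\mathbf v\|_2$ and $\|\mu_*'\mathbf z\|_2$ are at most $\bar B$.

Let $\rho_1\ge\dots\ge\rho_{d_W}>0$ be the non-zero canonical correlations between $\bar Z$ and $\bar V$. The non-zero uncentered canonical correlations between $\mathbf z$ and $\mathbf v$ are these numbers together with $d_X+d_D$ ones.

### 2.1 Discussion

Assumptions 2.1 and 2.2 are Deaner's Assumptions 1.1–1.3. They require neither mean independence nor homoskedasticity. Assumption 2.4 follows from his Assumption 4.1.ii when the covariance of $X$, after partialling out $D$, has a bounded inverse. Assumption 2.3 replaces his other moment conditions and is not nested with them. We have no counterpart to his Assumption 4.2, which imposes the nuisance rates.

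To see the role of those rates, note that (1) implies, for any $\theta$ and $\mu$,

$$\psi_0=e'\theta+E[\mu'\mathbf z\,(Y-\theta'\mathbf v)]+(\mu_*-\mu)'M(\theta_*-\theta). \tag{2}$$

A doubly-robust estimator keeps the first two terms and needs the last to be $o_p(n^{-1/2})$. In Deaner's notation, the last term includes the product of the errors in $\hat\mu$ and $\hat\xi$. That product is missing from the verification of Condition 6 in his proof, so a bound on it should be read as part of his hypotheses. Our approach is to estimate the last term of (2).

## 3 Estimation

The inputs are $\kappa$, $\bar B$, an error probability $\alpha\in(0,1)$, and an integer $\bar w\ge0$. The procedure will adapt to every $w\le\bar w$, and its coverage will not depend on $\bar w$. Take $n=2N$, dropping an observation if necessary, and set

$$p=d+\log(4/\alpha),\qquad \tau=C_2\sqrt{p/N},\qquad K=\lceil\log_2p\rceil,\qquad \eta_L=\frac{C_3\,\tau^L}{\sqrt{\alpha p}} .$$

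The constants $C_2$ and $C_3$ depend only on $(\kappa,\bar B,\bar w)$ and are chosen in the proofs.

### 3.1 The First Stage

From the first half of the sample, compute the estimate $\hat\Sigma$ of Lemma 2. Let $\hat M$ and $\hat c$ be the implied estimates of $M$ and $E[\mathbf zY]$.

Transform $\mathbf z$ and $\mathbf v$ to their estimated canonical coordinates, applying to $e$ the same map as to $\mathbf v$. In these coordinates, which we use from now on, both estimated second-moment matrices are identities. Moreover, $\hat M$ is rectangular diagonal with non-negative decreasing entries.

Let $k$ be the number of those entries that are at least $\tau$, and collect them in the diagonal matrix $\Lambda$. Subscript 1 denotes the first $k$ coordinates and subscript 2 the rest. Put

$$\hat\theta=\binom{\Lambda^{-1}\hat c_1}{0},\qquad \hat\mu=\binom{\Lambda^{-1}e_1}{0},\qquad r=Y-\hat\theta'\mathbf v,\qquad \phi=\hat\mu'\mathbf z .$$

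Expectations in the rest of this section hold the first half fixed. Define

$$a=e-E[\phi\mathbf v]=M'(\mu_*-\hat\mu),\qquad b=E[\mathbf zr]=M(\theta_*-\hat\theta).$$

Let $S_0=M_{22}-M_{21}M_{11}^{-1}M_{12}$ be the Schur complement of $M_{11}$. Block elimination in (2) gives

$$\psi_0=\psi_1+\mu_{*2}'S_0\theta_{*2},\qquad \psi_1=e'\hat\theta+E[\phi r]+h,\qquad h=a_1'M_{11}^{-1}b_1. \tag{3}$$

The term $h$ comes from the strong confounders, and the bilinear form in $S_0$ comes from the weak ones.

### 3.2 Moments of the Weak Part

A *triple* $T=(S,x,y)$ consists of a matrix of any size and two conformable vectors. Its *rank* is that of $S$, and its *value* is $f(T)=y'Sx$. Define

$$x^{(0)}=x,\qquad y^{(0)}=y,\qquad x^{(j+1)}=S'y^{(j)},\qquad y^{(j+1)}=Sx^{(j)} .$$

The *moments* of $T$ are the pairs $m_L(T)=(x'x^{(L)},\,y'y^{(L)})$, which we compare in the maximum norm. Both entries of $m_1$ equal $f$. Moving one factor $S$ at a time shows that $x^{(i)\prime}x^{(j)}$ and $y^{(i)\prime}y^{(j)}$ are the two entries of $m_{i+j}$, in some order.

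The true triple is $T_0=(S_0,\theta_{*2},\mu_{*2})$. For this triple,

$$x^{(1)}=a_2-M_{12}'(M_{11}')^{-1}a_1,\qquad y^{(1)}=b_2-M_{21}M_{11}^{-1}b_1 .$$

For $L\ge2$ we have $m_L=(y^{(1)\prime}y^{(L-1)},\,x^{(1)\prime}x^{(L-1)})$. Each entry is a product of $L$ factors taken from $x^{(1)}$, $y^{(1)}$, $S_0$ and their transposes. These moments can be estimated even when $S_0$ is buried in noise, and the rank restriction links them to the value. For example, at rank one,

$$f=\frac{\|x^{(1)}\|^2\,\|y^{(1)}\|^2}{y^{(1)\prime}Sx^{(1)}}$$

whenever the denominator is non-zero.

To estimate $h$ and $m_L(T_0)$, replace every $M_{11}^{-1}$ by

$$\Omega=\sum_{t=0}^{K-1}\{\Lambda^{-1}(\Lambda-M_{11})\}^t\Lambda^{-1}$$

and multiply out. The result is a sum of products of $\Lambda^{-1}$ and the *basic factors*

$$a_1,\ a_2,\ b_1,\ b_2,\ M_{12},\ M_{21},\ M_{22},\ \Lambda-M_{11},$$

possibly transposed. Each basic factor has an unbiased one-observation version, obtained by substituting $e-\phi_i\mathbf v_i$ for $a$, $\mathbf z_ir_i$ for $b$, and $\mathbf z_i\mathbf v_i'$ for $M$.

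In each product, evaluate the basic factors at distinct observations from the second half, and average over all such choices. This defines $\hat h$ and $\hat m_L$. Finally, let $\hat\psi_1=e'\hat\theta+N^{-1}\sum_i\phi_ir_i+\hat h$, with the sum over the second half.

### 3.3 Adaptive Estimation

**Algorithm 1**

1. Compute $\hat\psi_1$ and $\hat m_L$ for $2\le L\le2\bar w+2$.
2. Let $\mathcal T$ be the set of triples with $\|x\|,\|y\|\le2\bar B$ and $|m_L(T)-\hat m_L|\le\eta_L$ for all these $L$.
3. The point estimate is $\hat\psi_1$ plus the midpoint of the range of $f$ over the lowest-rank members of $\mathcal T$.
4. The interval is $[\hat\psi_1-\eta_1+\inf_{\mathcal T}f,\ \hat\psi_1+\eta_1+\sup_{\mathcal T}f]$.
5. Swap the two halves and repeat. Average the two estimates to get $\hat\psi$, and average the endpoints to get $CI$.

If a step is undefined, return zero. Given a bound $\bar d_W$ on $d_W$, define $CI(\bar d_W)$ in the same way, using only triples of rank at most $d_X+d_D+\bar d_W-k$.

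## 4 Inference and Consistency

For $L\ge1$, let

$$\mathcal R_L=n^{-1/2}d^{(L-1)/(2L)} .$$

**Theorem 1.** *There are constants $c,C_0,C>0$, depending only on $(\kappa,\bar B,\bar w,\alpha)$, with the following property. Suppose that Assumptions 2.1–2.4 hold and $d\le cn$, and let*

$$w=\#\{j\le d_W:\ \rho_j<C_0\sqrt{d/n}\}.$$

*Then, with probability at least $1-\alpha$, all of the following hold.*

*i. $\psi_0\in CI$, and $\psi_0\in CI(\bar d_W)$ for every $\bar d_W\ge d_W$.*

*ii. $|\hat\psi-\psi_0|$ and the length of $CI$ are at most $C\sqrt{d/n}$.*

*iii. If $w\le\bar w$, then*

$$|\hat\psi-\psi_0|\le C\mathcal R_{2w+1},\qquad \operatorname{length}(CI)\le C\mathcal R_{2w+2},\qquad \operatorname{length}(CI(d_W))\le C\mathcal R_{2w+1}.$$

The theorem is non-asymptotic and uniform over the model. The numbers of strong confounders, covariates and proxies may all be proportional to $n$.

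Two special cases give the root-$n$ rate. If $d$ is bounded, the error and both lengths are $O(n^{-1/2})$ however weak the proxies are. If $w=0$, the estimator is root-$n$ consistent even when $d$ is of the same order as $n\rho_{d_W}^2$.

The same estimator also delivers the distributional conclusions of Deaner's theorem under a primitive condition. Let $\phi_*=\mu_*'\mathbf z$, $r_*=Y-\theta_*'\mathbf v$ and $\sigma^2=E[\phi_*^2r_*^2]$. Let $\hat\sigma^2=n^{-1}\sum_i\phi_i^2r_i^2$, where each term uses the first stage from the other half.

**Theorem 2.** *Consider classes of distributions that satisfy Assumptions 2.1–2.4 with fixed constants. Suppose that, uniformly over these classes:*

- *every $\rho_j$ is at least $\underline\rho_n\in(0,1]$, where $d/(n\underline\rho_n^2)\to0$;*
- *$\sigma$ is bounded away from zero;*
- *$\|\phi_*r_*\|_q$ is bounded for some $q>2$.*

*Run Algorithm 1 with $\alpha=\alpha_n\to0$ and $\log(1/\alpha_n)=o(n\underline\rho_n^2)$. Then, uniformly,*

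$$\sqrt n(\hat\psi-\psi_0)=n^{-1/2}\sum_{i=1}^n\phi_{*i}r_{*i}+o_p(1),\qquad \sqrt n(\hat\psi-\psi_0)/\sigma\rightsquigarrow N(0,1),\qquad \hat\sigma/\sigma\to_p1 .$$

*In particular, Wald intervals have asymptotically correct coverage.*

The influence function is Deaner's normalized score, evaluated at the minimum-$L^2$ solution of (1) in place of the minimum-$\ell_1$ solution. The dimension condition is $d=o(n\underline\rho_n^2)$, whereas the first-order analysis cited in Section 1 needs $d=o(\sqrt n\,\underline\rho_n)$.

## 5 Lower Bounds

Take a scalar treatment, $l=1$, $D=1$ and $d_Z=d_V$. Let $\mathcal G_j$ be the set of Gaussian distributions that satisfy Assumptions 2.1–2.4 with $\kappa=3^{1/4}$, $\bar B=3$ and $d_W=j$. Each member of $\mathcal G_j$ has at most $j$ weak confounders.

**Theorem 3.** *For each integer $w\ge0$ there is $c_w>0$ such that the following hold whenever $d_Z\ge w+1$ and $d\le n$.*

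*i. Every estimator has error at least $c_w\mathcal R_{2w+1}$, with probability at least $1/4$, under some $P\in\mathcal G_w$.*

*ii. Every interval with coverage at least $7/8$ on $\mathcal G_w$ has length at least $c_w\mathcal R_{2w+1}$, with probability at least $1/2$, under some $P\in\mathcal G_w$.*

*iii. Every interval with coverage at least $7/8$ on $\mathcal G_w\cup\mathcal G_{w+1}$ has length at least $c_w\mathcal R_{2w+2}$, with probability at least $1/2$, under some $P\in\mathcal G_w$.*

Thus none of the three rates in Theorem 1.iii can be improved. When $d\to\infty$, a single weak confounder rules out uniform root-$n$ consistency for every choice of nuisance estimator. The mere possibility of one rules out honest root-$n$ intervals.

One can add strong confounders to these designs by appending independent pairs $(Z_j,\,V_j=Z_j+\upsilon_j)$. The proof is unchanged as long as a fixed fraction of the proxies remains for the original construction.

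## 6 Conclusion

Valid inference with many proxy controls does not require consistent selection of the number of confounders. We have determined the best possible accuracy for each fixed number of weak confounders, and the exact cost to inference of not knowing how many confounders there are.

The results have limits. The procedure takes $\kappa$ and $\bar B$ as inputs, and its constants are conservative. It uses U-statistics of order $O(\log d)$, and we make no claim of computational efficiency. It does not exploit sparsity, so it does not cover $d>n$. The lower bounds concern proxy groups of equal size, and we leave the sharp rate for unbalanced groups open.

## References

Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability* 30.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2023). Inference on strongly identified functionals of weakly identified functions. *COLT*.

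Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

Deaner, B. (2021). Many proxy controls. arXiv:2110.03973.

Depersin, J. (2020). Robust subgaussian estimation with VC-dimension. Preprint.

Griliches, Z. (1977). Estimating the returns to schooling: some econometric problems. *Econometrica* 45.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics* 46.

Kallus, N., Mao, X. and Uehara, M. (2021). Causal inference under unmeasured confounding with negative controls: a minimax learning approach. Preprint.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

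Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Annals of Statistics* 17.

Liu, L., Mukherjee, R., Newey, W. and Robins, J. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Liu, N., Li, C., Gu, Y. and Liu, L. (2026). Stabilized higher-order influence functions: statistical theory of a class of bilinear forms. arXiv:2607.04743.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning* 2.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

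Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, P., Huang, Q., Huang, J. and Zhou, Y. (2026). Simultaneous inference for proximal causal learning with weak proxies. arXiv:2605.09257.

Wang, R., Chan, K. C. G. and Ye, T. (2025). GMM with many weak moment conditions and nuisance parameters. arXiv:2505.07295.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS* 133.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48.

## Appendix A: Proofs

Unless stated otherwise, $C$ denotes a constant that depends only on $(\kappa,\bar B,\bar w)$. For a random vector $\zeta$, write $|\zeta|_4=\sup_{\|u\|=1}\|u'\zeta\|_4$.

### A.1 Identification and the First Stage

**Proof of Lemma 1.** Let $\mathbf w=(X',D',W')'$. Then $\mathbf v=\mathbf B\mathbf w+(0',0',\upsilon')'$, where

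$$\mathbf B=\begin{pmatrix}I&0&0\\0&I&0\\0&R_0&B_0\end{pmatrix}.$$

Since $E[\bar VW']=B_0E[\bar WW']$ has rank $d_W$, both $B_0$ and $\mathbf B$ have full column rank.

The matrix $E[\mathbf z\mathbf w']$ also has full column rank. Indeed, if $g'\mathbf w$ is orthogonal to $\mathbf z$, it is orthogonal to $\bar Z$. The $W$-block of $g$ then vanishes by Assumption 2.2, and the rest vanishes because $\Sigma$ is non-singular.

Assumption 2.1 gives $M=E[\mathbf z\mathbf w']\mathbf B'$ and $E[\mathbf zY]=E[\mathbf z\mathbf w'](\beta_0',L_0,A_0)'$. This proves the rank claim. It also shows that the first equation in (1) is equivalent to $\mathbf B'\theta=(\beta_0',L_0,A_0)'$, which is solvable and forces the $X$-block of $\theta$ to equal $\beta_0$. Hence $e$ is orthogonal to $\ker M$, so the second equation is solvable. ∎

The next lemma is a standard median-of-means construction (see Depersin, 2020).

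**Lemma 2.** *There are a constant $C_1=C_1(\kappa)$ and an estimator $\hat\Sigma$ based on $N$ observations with the following property. If $\delta:=C_1\sqrt{p/N}\le1/4$, then with probability at least $1-\alpha/4$, $\hat\Sigma$ is positive definite and*

$$|u'(\hat\Sigma-\Sigma)u|\le\delta\,u'\hat\Sigma u\quad\text{for all }u. \tag{4}$$

**Proof.** Form $G=\lceil C'p\rceil$ groups of size $g=\lfloor N/G\rfloor$, where $C'$ is a large absolute constant. Let $\operatorname{med}(u)$ be the median of the group averages of $(u'O_i)^2$, and put $t=2\kappa^2/\sqrt g$.

By Chebyshev's inequality, a given group average lies outside $(1\pm t)u'\Sigma u$ with probability at most $1/4$. These events are determined by the signs of two quadratic polynomials in $u$. By Warren's (1968) bound on sign patterns, they form a class of VC dimension $O(d)$.

For such a class, the expected uniform deviation of frequencies from probabilities is $O(\sqrt{d/G})$ (Vershynin, 2018, Theorem 8.3.23). By the bounded differences inequality, with probability at least $1-\alpha/4$ the fraction of outlying groups is at most $1/4+O(\sqrt{p/G})<1/2$ for all $u$. On this event $\operatorname{med}(u)\in(1\pm t)u'\Sigma u$ for all $u$.

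Let $\hat\Sigma$ minimize $\sup_{u\ne0}|u'Au/\operatorname{med}(u)-1|$ over symmetric $A$. Taking $A=\Sigma$ shows that the minimum is at most $t/(1-t)$. For $t\le1/8$ it follows that $|u'(\hat\Sigma-\Sigma)u|\le4t\,u'\Sigma u\le8t\,u'\hat\Sigma u$. Choose $C_1$ large enough that $g\ge1$ and $8t\le\delta$. ∎

### A.2 Estimating the Moments

**Lemma 3.** *For $t=1,\dots,J$, let $\zeta_t$ and $\chi_t$ be vector-valued functions of one observation, each of dimension at most $p$. Suppose that $\zeta_1$ and $\chi_J$ are scalar and that $\dim\chi_t=\dim\zeta_{t+1}$. Put*

$$F_{t,i}=\zeta_{t,i}\chi_{t,i}'-E[\zeta_t\chi_t'],\qquad \Gamma=\prod_t|\zeta_t|_4|\chi_t|_4 .$$

*Let $U$ be the average of $F_{1,i_1}\cdots F_{J,i_J}$ over all tuples of distinct indices in $\{1,\dots,N\}$. If $J\le N/2$, then*

$$\|U\|_2\le\sqrt{2/p}\;\{4(1+2Jp^{-1/8})\,p/N\}^{J/2}\,\Gamma .$$

**Proof.** Products whose index sets differ are orthogonal, and $N(N-1)\cdots(N-J+1)\ge(N/2)^J$. Therefore

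$$E[U^2]\le(2/N)^J\sum_\pi|I_\pi|,\qquad I_\pi=E[F_{1,1}\cdots F_{J,J}\cdot F_{1,\pi(1)}\cdots F_{J,\pi(J)}],$$

where $\pi$ ranges over the permutations of $\{1,\dots,J\}$.

*Step 1: One tensor.* Let $\zeta^*$ be an independent copy of a random vector $\zeta$. Conditioning on $\zeta^*$ gives $\|\zeta'\zeta^*\|_4\le|\zeta|_4^2\sqrt{\dim\zeta}$. For four jointly distributed vectors, Hölder's inequality then yields

$$\big\|E[\zeta^1\otimes\cdots\otimes\zeta^4]\big\|_F^2=E\prod_{j=1}^4\zeta^{j\prime}\zeta^{j*}\le\prod_{j=1}^4|\zeta^j|_4^2\sqrt{\dim\zeta^j}. \tag{5}$$

So each non-scalar index contributes at most $p^{1/4}$ to the Frobenius norm. Contracting an index with a unit vector turns the corresponding vector into a scalar and removes that factor.

*Step 2: One permutation.* By independence, $I_\pi$ is the full contraction of $J$ tensors, one for each observation. Each is a difference of two tensors of the form in (5). The contraction graph is the union of the paths $1,\dots,J$ and $\pi(1),\dots,\pi(J)$. It has $2(J-1)$ edges and no loops.

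Contracting two tensors over all their shared indices gives a Frobenius norm of at most the product of their norms. Repeating this gives $|I_\pi|\le2^Jp^{J-1}\Gamma^2$.

Call $\{t,t+1\}$ a *break* if these two numbers are not adjacent in the second path. The two tensors at a break share exactly one index. Their contraction has Frobenius norm at most the Frobenius norm of the first, times the largest Frobenius norm of the second after that index is contracted with a unit vector. By Step 1, this saves a factor $p^{1/4}$.

Among $j$ breaks, at least $j/2$ are pairwise disjoint. Contracting these first gives $|I_\pi|\le2^Jp^{J-1-j/8}\Gamma^2$.

*Step 3: Counting.* The $j$ breaks cut $1,\dots,J$ into $j+1$ intervals. Each appears in $\pi$ as a contiguous increasing or decreasing run. Thus at most $\binom{J-1}j2^{j+1}(j+1)!\le2\binom{J-1}j(2J)^j$ permutations have $j$ breaks. Hence

$$\sum_\pi|I_\pi|\le2^{J+1}p^{J-1}(1+2Jp^{-1/8})^{J-1}\Gamma^2,$$

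which proves the lemma. ∎

**Lemma 4.** *Let $C_2$ be large enough, and then let $p/N$ be small enough, both depending only on $(\kappa,\bar w)$. On the event (4), the following hold.*

*i. $M_{11}$ is invertible, and $\operatorname{rank}S_0=d_X+d_D+d_W-k\le\#\{j:\rho_j<2\tau\}$.*

*ii. $\|\theta_*\|,\|\mu_*\|\le2\bar B$ and $\|S_0\|\le C\tau$.*

*iii. Given the first half, the root mean squared errors of $\hat m_L$, $\hat h$ and $\hat\psi_1$ are at most*

$$C\tau^L/\sqrt p,\qquad C\tau^2\|\Lambda^{-1}\|/\sqrt p,\qquad C\tau/\sqrt p,$$

*respectively, for $2\le L\le2\bar w+2$.*

**Proof.** A product in Section 3.2 has at most $\bar J=(2\bar w+2)(K+1)$ basic factors, and $\bar Jp^{-1/8}$ is bounded in terms of $\bar w$. Put $\lambda=\{4(1+2\bar Jp^{-1/8})p/N\}^{1/2}$. Choose $C_2$ so that

$$\delta+2\kappa^2\lambda\le\tau/2. \tag{6}$$

Take $p/N$ small enough that $\tau\le1/2$ and $\bar J\le N/2$.

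*Step 1: Deterministic bounds.* By (4), $\|M-\hat M\|\le\delta$, and the second-moment matrices of $\mathbf z$ and $\mathbf v$ are within $\delta$ of the identity. Hence $M_{11}$ is invertible, with $\|M_{11}^{-1}\|\le2\|\Lambda^{-1}\|\le2/\tau$, and the rank formula follows from Lemma 1.

A canonical correlation $\rho\ge2\tau$ has a sample counterpart of at least $(1-\delta)\rho-\delta\ge\rho/2\ge\tau$. This proves i.

Assumption 2.4 and (4) give $\|\theta_*\|,\|\mu_*\|\le2\bar B$. Together with (1), they also give

$$\|\hat c-\hat M\theta_*\|\le4\bar B\delta,\qquad \|e-\hat M'\mu_*\|\le2\bar B\delta. \tag{7}$$

Since $\Lambda(\hat\theta_1-\theta_{*1})=(\hat c-\hat M\theta_*)_1$ and $\|\hat M_{22}\|\le\tau$, we obtain $\|\hat\theta\|\le C$ and $\|\hat M(\theta_*-\hat\theta)\|\le C\tau$. The same argument applies to $\hat\mu$. Consequently

$$\|a\|,\ \|b\|,\ \|M_{22}\|\le C\tau,\qquad \|M_{12}\|,\ \|M_{21}\|,\ \|\Lambda-M_{11}\|\le\delta .$$

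This proves ii. By Assumption 2.3 we also have $\|\phi\|_4,\|r\|_4\le C$ and $|\mathbf z|_4|\mathbf v|_4\le2\kappa^2$.

*Step 2: Bias.* We have $\|M_{11}^{-1}-\Omega\|\le2^{1-K}\|\Lambda^{-1}\|\le2\|\Lambda^{-1}\|/p$. Truncation therefore changes $S_0$, $x^{(1)}$ and $y^{(1)}$ by at most $C\tau/p$. It changes $m_L$ by at most $C\tau^L/p$, and $h$ by at most $C\tau^2\|\Lambda^{-1}\|/p$. The U-statistics are unbiased for the truncated quantities.

*Step 3: Variance.* The one-observation version of a basic factor $F$ has the form $F\pm(\zeta_i\chi_i'-E[\zeta\chi'])$. Give $F$ the *weight* $\|F\|+\lambda|\zeta|_4|\chi|_4$, and give $\Lambda^{-1}$ the weight $\|\Lambda^{-1}\|$.

Expand a product according to which of its factors are centered. Apply Lemma 3 to each term with at least one centered factor, absorbing the deterministic matrices into the adjacent vectors. Summing over the terms, the standard deviation is at most $\sqrt{2/p}$ times the product of the weights.

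By (6), $\Lambda-M_{11}$ has weight at most $\tau/2$. All other basic factors have weight at most $C\tau$. The total weight of the terms in $\Omega$ is thus at most $2\|\Lambda^{-1}\|\le2/\tau$. The truncated $S_0$, $x^{(1)}$ and $y^{(1)}$ each have total weight at most $C\tau$. So the total weights of $m_L$ and $h$ are at most $C\tau^L$ and $C\tau^2\|\Lambda^{-1}\|$.

Finally, the average of $\phi_ir_i$ has standard deviation at most $C/\sqrt N\le C\tau/\sqrt p$. ∎

### A.3 Moments Determine the Value

**Lemma 5.** *Let $T$ and $\tilde T$ be triples whose vectors have norm at most $B$, and let $\epsilon>0$. Suppose that $|m_L(T)-m_L(\tilde T)|\le\epsilon^L$ for $2\le L\le L_*$, and that one of the following holds:*

*i. $\operatorname{rank}T+\operatorname{rank}\tilde T\le L_*-1$;*

*ii. $2\operatorname{rank}T+2\le L_*$, with no restriction on the rank of $\tilde T$.*

*Then $|f(T)-f(\tilde T)|\le C\epsilon$, where $C$ depends only on $B$ and $L_*$.*

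**Proof.** Dividing both matrices by $\epsilon$, we may assume that $\epsilon=1$.

*Step 1: An approximate linear relation.* Consider any triple of rank $R$ whose vectors have norm at most $B$. We claim that there are coefficients with $c_1=1$ and $|c_j|\le1$ such that

$$\Big\|\sum_{j=1}^{R+1}c_jx^{(j)}\Big\|\le(R+1)B\qquad\text{or}\qquad\Big\|\sum_{j=1}^{R+1}c_jy^{(j)}\Big\|\le(R+1)B. \tag{8}$$

The case $R=0$ is trivial. Otherwise, by the singular value decomposition, we may take $S=\operatorname{diag}(s_1,\dots,s_R)$ with all $s_i>0$. Then $x^{(j)}=S^jx$ for even $j$ and $x^{(j)}=S^jy$ for odd $j$, and the reverse holds for $y^{(j)}$. Use these formulas to define both sequences for all integers $j$.

Let $\Pi$ project onto the coordinates with $s_i\ge1$. Then $\|\Pi x^{(j)}\|\le B$ for $j\le0$, and $\|(I-\Pi)x^{(j)}\|\le B$ for $j\ge1$. The same bounds hold for $y^{(j)}$.

The $R+1$ vectors $\Pi x^{(1)},\dots,\Pi x^{(R+1)}$ are linearly dependent. Write $\sum_jg_j\Pi x^{(j)}=0$, normalized so that $g_\ell=\max_j|g_j|=1$ for some $\ell$. Multiply this relation by $S^{1-\ell}$. This maps $x^{(j)}$ to $x^{(j-\ell+1)}$ if $\ell$ is odd, and to $y^{(j-\ell+1)}$ if $\ell$ is even.

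Suppose that $\ell$ is odd; the other case is the same. Set $u=\sum_{j\ge\ell}g_jx^{(j-\ell+1)}$. Then

$$\|\Pi u\|=\Big\|\sum_{j<\ell}g_j\Pi x^{(j-\ell+1)}\Big\|\le(\ell-1)B,\qquad \|(I-\Pi)u\|\le(R+2-\ell)B .$$

Adding these bounds proves (8). Below we assume that the first alternative in (8) holds, since the second is symmetric.

*Step 2: Case i.* Apply (8) to the direct sum $(S\oplus\tilde S,\,(x,\tilde x),\,(y,\tilde y))$. Its rank is $R\le L_*-1$, and its vectors have norm at most $\sqrt2B$. Taking the inner product with $(x,-\tilde x)$ gives

$$\Big|f(T)-f(\tilde T)+\sum_{j=2}^{R+1}c_j\big(x'x^{(j)}-\tilde x'\tilde x^{(j)}\big)\Big|\le2(R+1)B^2 .$$

Each summand has absolute value at most one, and the conclusion follows.

*Step 3: Case ii.* Apply (8) to $T$ alone, with $R=\operatorname{rank}T$. Put $u=\sum_jc_jx^{(j)}$ and $\tilde u=\sum_jc_j\tilde x^{(j)}$.

The squared norms of $u$ and $\tilde u$ are the same linear combination of moments of orders $2,\dots,2R+2$. Hence $\|\tilde u\|^2\le\|u\|^2+(R+1)^2\le C$. The conclusion follows from

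$$f(T)-f(\tilde T)=x'u-\tilde x'\tilde u-\sum_{j=2}^{R+1}c_j\big(x'x^{(j)}-\tilde x'\tilde x^{(j)}\big).\qquad∎$$

### A.4 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Choose $C_3$ large, depending only on $(\kappa,\bar B,\bar w)$. By Lemmas 2 and 4, Chebyshev's inequality and a union bound, the following hold in both folds with probability at least $1-\alpha$:

$$\text{the bound (4)},\qquad |\hat\psi_1-\psi_1|\le\eta_1,\qquad T_0\in\mathcal T. \tag{9}$$

We work on this event. It suffices to prove each claim for one fold, since averaging preserves it.

Constants may now depend on $\alpha$, so $p\asymp d$ and $\tau p^{-1/(2L)}\asymp\mathcal R_L$. Choose $c$ so that Lemma 4 applies, and $C_0$ so that $C_0\sqrt{d/n}\ge2\tau$. Then $\operatorname{rank}T_0\le w$.

Part i follows from (3), (9) and the rank formula in Lemma 4.

For part ii, any $T\in\mathcal T$ has $\|y^{(1)}\|^2\le|m_2(T_0)|+2\eta_2\le C\tau^2$. Hence $|f(T)|=|y'y^{(1)}|\le C\tau$.

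For part iii, fix $L_*\le2\bar w+2$ and put $\epsilon=C\tau p^{-1/(2L_*)}$ with $C$ large. Every $T\in\mathcal T$ satisfies

$$|m_L(T)-m_L(T_0)|\le2\eta_L\le\epsilon^L\qquad(2\le L\le L_*),$$

and also $\eta_1\le\epsilon$.

The lowest-rank members of $\mathcal T$ have rank at most $w$, as do all the triples used in $CI(d_W)$. Lemma 5.i with $L_*=2w+1$ puts their values within $C\mathcal R_{2w+1}$ of $f(T_0)$. Lemma 5.ii with $L_*=2w+2$ puts the value of every member of $\mathcal T$ within $C\mathcal R_{2w+2}$ of $f(T_0)$. The three bounds now follow from (3). ∎

**Proof of Theorem 2.** Write $\rho=\underline\rho_n$. The hypotheses give $\tau/\rho\to0$. The constants in Lemma 4 do not depend on $\alpha$, and (9) holds with probability tending to one.

On that event $S_0=0$, so the lowest rank in $\mathcal T$ is zero and the estimate from a fold is $\hat\psi_1$. Also, the proof of Lemma 4.i gives $\|\Lambda^{-1}\|\le2/\rho$. Lemma 4.iii then yields $\hat h-h=O_p(n^{-1/2}\tau/\rho)$. By (3), the error of the fold equals

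$$N^{-1}\sum_i\big(\phi_ir_i-E[\phi r]\big)+o_p(n^{-1/2}).$$

We next show that the first stage is consistent. By (7), $\|\hat\theta_1-\theta_{*1}\|\le C\tau/\rho$. Since $\theta_*$ has minimum norm, $E[\mathbf v\mathbf v']\theta_*=M'u$ for some $u$ with $\|u\|\le C/\rho$. The second block of $M'u$ has norm at most $(\tau+\delta)\|u\|$, and $\|E[\mathbf v\mathbf v']-I\|\le\delta$. Thus $\|\theta_{*2}\|\le C\tau/\rho$, and so $\|\hat\theta-\theta_*\|\le C\tau/\rho$. The same argument gives $\|\hat\mu-\mu_*\|\le C\tau/\rho$.

Assumption 2.3 and the Cauchy–Schwarz inequality now give

$$\|\phi r-\phi_*r_*\|_2\le C\tau/\rho\to0 .$$

Since $E[\phi_*r_*]=0$, averaging the folds gives the linear expansion. Lyapunov's theorem gives normality.

The last display also implies $n^{-1}\sum_i(\phi_ir_i-\phi_{*i}r_{*i})^2\to_p0$. The variables $\phi_*^2r_*^2$ are uniformly integrable, so $\hat\sigma^2-\sigma^2\to_p0$. The argument applies along any sequence of distributions in the classes, which gives uniformity. ∎

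### A.5 Proof of Theorem 3

The following lemma is a form of the bound of Polyanskiy and Wu (2020). We include their erasure argument for completeness.

**Lemma 6.** *Attach independent signs $\omega_i$ to the vertices of a finite graph. The signs are uniform, except at a possibly empty set of pinned vertices, where they equal one. For each edge $\{i,j\}$ we observe $\lambda_{ij}\omega_i\omega_j$ plus independent $N(0,1)$ noise, where $\lambda_{ij}$ is known.*

*Separately, open each edge independently with probability $\min(1,\lambda_{ij}^2)$. Write $i\sim j$ if an open path joins $i$ and $j$ once the pinned vertices are identified. Then*

$$E\big[E[\omega_i\omega_j\mid\text{observations}]^2\big]\le2P(i\sim j).$$

**Proof.** Let $f_\pm$ be the $N(\pm\lambda,1)$ densities and let $u\in(0,1)$. By Cauchy–Schwarz, $f_+/(1-u)+f_-/u\ge(\sqrt{f_+}+\sqrt{f_-})^2$. Hence

$$u(1-u)\int\frac{(f_+-f_-)^2}{uf_++(1-u)f_-}\le\int(\sqrt{f_+}-\sqrt{f_-})^2=2(1-e^{-\lambda^2/2})\le\lambda^2 .$$

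So $\lambda^2$ times the binary entropy of $u$, minus the differential entropy of $uf_++(1-u)f_-$, is concave in $u$.

Apply Jensen's inequality to this function, conditionally on the other observations. It shows that the information about $\omega_i\omega_j$ in one edge observation is at most $\lambda^2$ times the information in that edge's sign product. By data processing, the factor can be replaced by $\min(1,\lambda^2)$.

We may therefore replace the observations one at a time by exact sign products that are revealed only when the edge is open. This does not increase the conditional entropy $H$ of $\omega_i\omega_j$.

After all replacements, $\omega_i\omega_j$ is conditionally uniform unless $i\sim j$, because an unpinned open cluster can be flipped. So the original entropy satisfies $\log2-H\le(\log2)P(i\sim j)$. By Pinsker's inequality, the left side is at least half the quantity to be bounded. ∎

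**Proof of Theorem 3.** Constants here depend only on $w$.

*Step 1: Gaussian designs.* Let $(X,Z,\varepsilon,\upsilon)$ be standard normal, and set

$$(Y,V')=(X,Z')G+(\varepsilon,\upsilon'),\qquad G=\begin{pmatrix}g_0&g_V'\\g_Y&G_0\end{pmatrix}.$$

Suppose that $g_Y=G_0x$ and $g_V=G_0'y$ with $\|x\|,\|y\|\le1$, and that $g_0^2+\|g_Y\|^2\le1$.

Let the columns of $B_0$ be an orthonormal basis of the range of $G_0'$, and put $W=B_0'G_0'(Z+yX)$. Then

$$V=B_0W+\upsilon,\qquad Y=\beta_0X+x'B_0W+\varepsilon,\qquad \beta_0=g_0-y'G_0x .$$

Thus $\beta_0$ is the Schur complement of $G_0$ in $G$. The equations (1) are solved by $\theta'\mathbf v=\beta_0X+x'V$ and $\mu'\mathbf z=X-y'Z$, whose $L^2$ norms are below 3. The design therefore lies in $\mathcal G_j$ with $j=\operatorname{rank}G_0$.

*Step 2: Reduction to additive noise.* Let $\mathbb X$ be the $n\times(1+d_Z)$ matrix of regressors $(X_i,Z_i')$. Its law does not depend on $G$, and $P(\|\mathbb X\|>3\sqrt n)\le e^{-n/2}\le1/8$.

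Let $\tilde G$ equal $3\sqrt n\,G$ plus a standard normal matrix. When $\|\mathbb X\|\le3\sqrt n$, the responses can be simulated from $\tilde G$: take $\mathbb X\tilde G/(3\sqrt n)$ and add independent Gaussian columns with covariance $I-\mathbb X\mathbb X'/(9n)$. So if two priors on $G$ give laws of $\tilde G$ within total variation $1/8$, they give laws of the sample within $1/4$.

*Step 3: A path of confounders.* Arrange nodes $0,1,\dots,2w+1$ in a path. Node 0 is the coordinate $X$, and node $2w+1$ is the coordinate $Y$. Each other node receives its own block of $Q=\lfloor d_Z/(w+1)\rfloor\asymp d$ coordinates. The block is taken from $Z$ if the node is even and from $V$ if it is odd.

Give each coordinate a sign $\omega_i$. Let $\nu_j$ have entries $\omega_i/\sqrt Q$ on block $j$ and zeros elsewhere. At the two end nodes, let $\nu_j$ have the single non-zero entry $\varsigma\omega_i$, where $\varsigma\in(0,1]$ is a small constant.

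Let $G$ be the sum over links $\{j,j+1\}$ of $t_j\,\nu_{\rm even}\nu_{\rm odd}'$, where the two vectors belong to the even and odd ends of the link. In the basis given by the $\nu_j$, the matrix $G_0$ is $w\times w$ and bidiagonal. Back-substitution gives

$$\beta_0=(-1)^w\omega_X\omega_Y\,\varsigma^2\,\frac{\prod_{j\text{ even}}t_j}{\prod_{j\text{ odd}}t_j}. \tag{10}$$

Take every $t_j$ equal to $t=s/(3\sqrt n)$, and put $\gamma=s^2/Q$. We will always have $\gamma\le1/6$. In this basis $G_0/t$ is a fixed invertible matrix, so Step 1 applies for small $\varsigma$ and the design is in $\mathcal G_w$.

The matrix $\tilde G$ has the form in Lemma 6, with an edge between any two coordinates in adjacent nodes. An edge between two blocks is open with probability at most $s^2/Q^2$. An edge between a block and an end node is open with probability at most $s^2/Q$.

Fix a sequence of $\ell$ links, and sum over the interior coordinates. The expected number of open self-avoiding paths that follow these links, with interior avoiding $X$ and $Y$, is at most

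$$\begin{cases}s^2\gamma^{\ell-1}&\text{from $X$ to $Y$,}\\ \gamma^\ell&\text{from a given block coordinate to an end node,}\\ \gamma^\ell/Q&\text{between two given block coordinates.}\end{cases} \tag{11}$$

Here and in Step 5, at most $3^\ell$ such sequences of links start from any node.

*Step 4: Parts i and ii.* Let all signs be uniform, and take $s=c_0Q^{w/(2w+1)}$ with $c_0$ small. Any path from $X$ to $Y$ has at least $2w+1$ edges, so (11) gives

$$P(X\sim Y)\le Cs^2\gamma^{2w}=Cc_0^{4w+2}.$$

The total variation distance between the laws of $\tilde G$ given $\omega_X\omega_Y=1$ and given $\omega_X\omega_Y=-1$ equals $E|E[\omega_X\omega_Y\mid\tilde G]|$. By Lemma 6, this is at most $1/8$ for small $c_0$.

We therefore have two mixtures over $\mathcal G_w$ whose sample laws are within $1/4$. By (10), their values of $\beta_0$ differ by $2\varsigma^2t\asymp\mathcal R_{2w+1}$.

Under at least one mixture, any estimator errs by half this gap with probability at least $3/8$. Under either mixture, an interval with coverage $7/8$ contains both values with probability at least $7/8+7/8-1/4-1=1/2$. This proves i and ii.

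*Step 5: Part iii.* Pin $\omega_X=\omega_Y=1$ and let the other signs be uniform. Take $s=c_0Q^{(2w+1)/(4w+4)}$. The null is the path design of Step 3.

The alternative adds a detour from node $w$ to node $w+1$ through two new blocks of size $Q$, one from $Z$ and one from $V$. Its three links have weights $t$, $-t$ and $t$. Eliminating the two new nodes by a Schur complement changes $t_w$ to $t-t(-t)^{-1}t=2t$.

Hence $G_0$ has rank $w+1$, and Step 1 again applies for small $\varsigma$. By (10), $\beta_0$ is either doubled or halved. The gap is at least $\varsigma^2t/2\asymp\mathcal R_{2w+2}$.

It remains to bound the Kullback–Leibler divergence $\mathrm{KL}$ of the alternative law of $\tilde G$ from the null law. The observations on the main path have the same law under both. Add the $2Q$ new coordinates one at a time, each with its edges to the coordinates already present.

At coordinate $i$, the new observation is standard normal under the null. Under the alternative, it is a standard normal vector shifted by $\omega_i(\lambda_{ij}\omega_j)_j$, where $\omega_i$ is a fresh uniform sign.

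Let $\omega$ and $\omega^*$ be independent draws from the posterior given the earlier observations. The conditional divergence is at most the chi-squared divergence, which equals

$$E\cosh\Big(\sum_j\lambda_{ij}^2\omega_j\omega_j^*\Big)-1 .$$

We have $\sum_j\lambda_{ij}^2\le2\gamma\le1$, and $\cosh u-1\le u^2$ for $|u|\le1$. After averaging over the earlier observations, Lemma 6 bounds the contribution of coordinate $i$ by

$$2\sum_{j,j'}\lambda_{ij}^2\lambda_{ij'}^2\,P(j\sim j'). \tag{12}$$

Here we may use percolation on the full graph, since adding edges only increases these probabilities.

If $w=0$, then (12) is at most $8\gamma^2$. If $w\ge1$, every neighbor of $i$ is a block coordinate at least $w$ links from both end nodes. The terms with $j=j'$ then total at most $4\gamma^2/Q$.

For $j\ne j'$, the event $j\sim j'$ requires either an open path between them that avoids the end nodes, or two edge-disjoint open paths from them to the end nodes. By (11), its probability is at most $C(Q^{-1}+\gamma^{2w})$.

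In both cases, the chain rule gives

$$\mathrm{KL}\le CQ\gamma^2(Q^{-1}+\gamma^{2w})=C(\gamma^2+Q\gamma^{2w+2})\le Cc_0^4 .$$

For small $c_0$, Pinsker's inequality and Step 2 put the two sample laws within total variation $1/4$. As in Step 4, an interval that is honest on $\mathcal G_w\cup\mathcal G_{w+1}$ contains both values of $\beta_0$ with probability at least $1/2$ under the null mixture. That mixture is supported on $\mathcal G_w$, which proves iii. ∎
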